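# Fitting jumps without overshoot by bridge regression splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a regression spline of order $m\ge2$ with an $l_\rho$-penalty on its knot coefficients, $0<\rho\le1$, has a Gibbs phenomenon when it is fitted directly across a jump. We consider global minimizers on a fine knot grid, with the smoothing parameter in a broad range. There is an absolute constant $c_0>0$ such that, for every $m$ and all $\rho\le c_0/m^2$, the overshoot vanishes as the sample size grows. For large $m$ we locate the transition sharply. Overshoot sets in at $\rho=(c_*+o(1))/m^2$, where $c_*=2/\log(1+1/\sqrt2)=3.7397\ldots$, and persists up to $\rho=1$.

*Key words:* bridge regression; Gibbs phenomenon; Hermite functions; penalized regression splines; Pólya frequency functions.

## 1 Introduction

A smooth fit to a discontinuous function usually overshoots by a fixed fraction of the jump, however fine the resolution. This is known for least squares splines on uniform knots (Richards, 1991) and for wavelet expansions (Shim and Volkmer, 1996). Han (2019) proved it for every quasi-projection operator that reproduces quadratics and uses the same continuous, compactly supported generators for analysis and synthesis. The usual statistical remedy is to build discontinuities into the fit. Thus Abramovich, Antoniadis and Pensky (2006), motivated by the pseudo-Gibbs artifacts of wavelets, first locate the jumps. They then fit a separate spline to each segment, using the $l_\rho$ (bridge) penalty of Frank and Friedman (1993) to remove superfluous knots.

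Here we ask whether the bridge penalty alone can suppress the overshoot, with no jump detection and with a fit that has $m-2$ continuous derivatives everywhere. For global minimizers on a fine grid, under the conditions of Section 2.1, it can. If $\rho\le c_0/m^2$, the graph of the estimator converges to the graph of the function with its jumps filled in by vertical segments. The order $m^{-2}$ is exact, and as $m\to\infty$ the transition occurs at
$$m^2\rho=c_*=\frac{2}{\log(1+1/\sqrt2)}.$$
Below the transition the limiting fit crosses a jump with exactly $m$ knots, and its derivative is a single B-spline. Above it, every limiting fit overshoots. For the LASSO penalty $\rho=1$ there is overshoot at every order $m\ge3$.

Earlier theory for such estimators concerns mean squared error. See Mammen and van de Geer (1997), Tibshirani (2014) and Simon and Shojaie (2021) for $\rho=1$, and Zhang and Wang (2023) for related $l_\rho$-penalized networks. That loss does not register the height of an overshoot whose width shrinks. Nikolova (2005) and Chen, Xu and Ye (2010) showed that nonconvex penalties keep nonzero coefficients away from zero, and we use their second-order argument. We also use the connection between B-splines and Pólya frequency functions found by Curry and Schoenberg (1966). We know of no earlier result on overshoot for $\rho<1$.

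Section 2 describes the model, a limiting variational problem and the classical facts that we need. Section 3 reduces the statistical question to the variational one, and Section 4 establishes the threshold. Section 5 discusses what remains open. The propositions are proved in the Appendix.

## 2 Formulations and background

### 2.1 The model

Let $Y_i=f(i/n)+\sigma Z_i$, $i=1,\dots,n$, with independent standard normal $Z_i$. Fix an integer $m\ge2$ and $0<\rho\le1$. The estimator $\hat f$ is any global minimizer of
$$\frac1n\sum_{i=1}^n\big(Y_i-s(i/n)\big)^2+\lambda_n\sum_{k=1}^{q_n-1}|\beta_k|^\rho,\qquad s(x)=p(x)+\sum_{k=1}^{q_n-1}\beta_k\Big(x-\frac k{q_n}\Big)_+^{m-1},\tag{1}$$
where $p$ is a polynomial of degree less than $m$. Put $h_n=\lambda_n^{1/(1+(m-1)\rho)}$ and assume the following.

**M1:** $f$ is continuous on $[0,1]$ apart from finitely many jumps in $(0,1)$, at which it is right-continuous and has a finite left limit.

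**M2:** $h_n\to0$ and $nh_n/\log n\to\infty$.

**M3:** $q_nh_n\to\infty$ and $q_n\le n/m$.

For example, **M2** and **M3** hold with $q_n=\lfloor n/m\rfloor$ and $\lambda_n=n^{-a}$ whenever $0<a<1+(m-1)\rho$.

### 2.2 Jump profiles

Let $H=I_{[0,\infty)}$. Consider functions $g$ on $\mathbb R$ such that $g^{(m)}=(m-1)!\,\mu$ for a measure $\mu$. If $\mu=\sum_k\beta_k\delta_{\xi_k}$ with distinct $\xi_k$ and nonzero $\beta_k$, we call the $\xi_k$ *knots* and put $P(g)=\sum_k|\beta_k|^\rho$. Infinitely many knots are allowed. For other measures, $P(g)=\infty$ if $\rho<1$ and $P(g)=|\mu|(\mathbb R)$ if $\rho=1$. We write $P_I$ for the contribution of a set $I$. The penalty is subadditive, and $|\mu|(I)\le P_I(g)^{1/\rho}$.

A *profile* is a minimizer of
$$J(g)=e(g)+P(g),\qquad e(g)=\|H-g\|_2^2 .$$
It *overshoots* if it takes a value outside $[0,1]$.

Local bounds on $\|g\|_2$ and $P(g)$ give local bounds on the derivatives up to order $m-1$, and hence compactness for locally uniform convergence. The penalty is lower semicontinuous for this convergence. This is standard for $\rho=1$. For $\rho<1$, the $k$-th largest coefficient is at most $(P/k)^{1/\rho}$, so one may pass to the limit atom by atom, and merging atoms cannot raise $P$. Thus profiles exist and form a compact set.

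Replacing $g$ by $g(\cdot/a)$ multiplies $e$ by $a$ and $P$ by $a^{-(m-1)\rho}$. Up to dilation, the profiles are therefore the minimizers of
$$\Lambda(g)=(m-1)\log e(g)+\rho^{-1}\log P(g).$$
A profile dilated so that $e(g)=1$ is called *normalized*. It minimizes $e+\lambda P$, where
$$\lambda\rho\,(m-1)P(g)=1.\tag{2}$$

If $g$ has finitely many knots and $e(g)<\infty$, then $\sum_k\beta_k(t-\xi_k)^{m-1}\equiv1$. Equivalently,
$$\sum_k\beta_k\xi_k^j=0\quad(0\le j<m-1),\qquad \sum_k\beta_k\xi_k^{m-1}=(-1)^{m-1}.\tag{3}$$
So at least $m$ knots are needed. With exactly $m$ knots, $|\beta_k|=\prod_{j\ne k}|\xi_k-\xi_j|^{-1}$.

### 2.3 Classical facts

**F1** (Curry and Schoenberg, 1966). If $g$ has exactly $m$ knots and $e(g)<\infty$, then $g$ is the distribution function of $\sum\xi_kE_k/\sum E_k$, with independent standard exponential $E_k$. For $m+1$ points spanning an interval of length $d$, the spline
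$$v(t)=\sum_k\frac{(t-\xi_k)_+^{m-1}}{\prod_{j\ne k}(\xi_k-\xi_j)}$$
has compact support, $\int|v|=1/m$ and $|v|\le1/d$.

**F2** (Szegő, 1975, Chapters 6 and 15). The zeros $x_k$ of the monic Hermite polynomial $He_m$ satisfy
$$|x_k|\le2\sqrt m,\qquad \sum x_k^2=m(m-1),\qquad \sum He_m'(x_k)^{-2}=1/m!.$$
Among real $m$-tuples with this sum of squares, they maximize $V^2=\prod_{j<k}(x_j-x_k)^2$. The maximum is $D_m=\prod_{k\le m}k^k$.

**F3** (Schoenberg, 1950). Let a distribution have characteristic function $e^{ibs}\prod_k(1-i\delta_ks)^{-1}e^{-i\delta_ks}$, with real parameters and $\sum\delta_k^2<\infty$. Convolution with it does not increase the number of sign changes of a bounded function.

**F4** (Markov, Nikolskii and Remez inequalities; see Borwein and Erdélyi, 1995). A polynomial $p$ of degree at most $r$ on an interval of length $\ell$ satisfies $\|p'\|_\infty\le2r^2\ell^{-1}\|p\|_\infty$ and $\|p\|_\infty\le(r+1)\ell^{-1/2}\|p\|_2$. If $|p|\le1$ on a subset of measure $\ell/4$, then $\|p\|_\infty\le16^r$.

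### 2.4 A rational transform

Let $J(g)<\infty$, $u=H-g$ and $F(z)=\int(\xi-z)^{-1}d\mu(\xi)$. For $z=m/(is)$, integration by parts gives
$$R_g(s):=(-z)^mF(z)=1+is\int u(t)\,(1-ist/m)^{-m-1}dt.\tag{4}$$
For a single B-spline this transform was used by Curry and Schoenberg (1966).

Write $\hat u(s)=\int u(t)e^{ist}dt$. The integral in (4) equals $\mathbb E\,\hat u(sW)$, where $W$ is a gamma variable with shape $m+1$ and rate $m$. Since $\mathbb EW^{-1}=1$, Jensen's inequality and Plancherel's identity give
$$\mathcal E(R_g)\le e(g),\qquad\text{where}\quad\mathcal E(R)=\frac1{2\pi}\int\frac{|1-R(s)|^2}{s^2}\,ds.\tag{5}$$

Let $\mathcal R_r$ be the class of functions $R=p/\Omega$, where $p$ is a real polynomial in $is$ of degree at most $r$ with $p(0)=1$, and
$$\Omega(s)=e^{\alpha^2s^2/2-ibs}\prod_k(1-i\delta_ks)e^{i\delta_ks},\qquad \alpha\ge0,\quad b,\delta_k\in\mathbb R,\quad\sum\delta_k^2<\infty.$$
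We call $\alpha$ the *width* of $R$. If $g$ has $m+r$ knots, then (3) shows that the numerator of $F$ has degree $r$. Hence $R_g\in\mathcal R_r$, with $\Omega(s)=\prod_k(1-i\delta_ks)$ and $\delta_k=\xi_k/m$.

## 3 Bridge regression splines near a jump

### 3.1 Convergence to the profiles

The *completed graph* of $f$ is its graph together with the vertical segments that fill its jumps.

**Proposition 3.1** *Assume* **M1**–**M3** *and let $n\to\infty$.*

1. *At a jump $\theta$ of size $S=f(\theta+)-f(\theta-)$, put $h=h_n|S|^{(\rho-2)/(1+(m-1)\rho)}$. For every $T$,*
$$\inf_{g\ \mathrm{profile}}\ \sup_{|t|\le T}\Big|\frac{\hat f(\theta+ht)-f(\theta-)}S-g(t)\Big|\to0\quad\text{in probability.}$$
2. *If no profile overshoots, the graph of $\hat f$ converges in probability to the completed graph of $f$, in the Hausdorff distance.*
3. *If every profile overshoots, there is $\omega=\omega(m,\rho)>0$ with the following property. With probability tending to one, within $O(h_n)$ of each jump, $\hat f$ leaves the interval between $f(\theta-)$ and $f(\theta+)$ by at least $\omega|S|$.*

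### 3.2 Overshoot and the number of knots

**Proposition 3.2**

1. *Let $\rho<1$. A profile with exactly $m$ knots is monotone, and every other profile overshoots.*
2. *If $m=2$, no profile overshoots, for any $0<\rho\le1$.*
3. *If $m\ge3$ and $3/(m+1)<\rho\le1$, every profile overshoots.*

The third statement comes from a first-moment argument of the kind that Han (2019) uses for linear operators. It gives only the order $1/m$. To reach the true order $1/m^2$ we use the first statement and count knots.

## 4 The threshold for the Gibbs phenomenon

The first step excludes knots that are very distant or have very small coefficients.

**Proposition 4.1** *There are absolute constants $\rho_0>0$ and $C$ such that, for $m\ge2$ and $\rho\le\min(\rho_0,4/m^2)$, every normalized profile has finitely many knots, say $m+r$, and*
$$r\le C\rho m^2\log m,\qquad |\xi_k|\le e^{C\log^2m},\qquad|\beta_k|\ge e^{-Cm\log^2m}.$$

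In this range each additional knot raises $\Lambda$ by about $1/(m\rho)$. The second step bounds what such knots can gain. Put
$$e_0=\frac{\sqrt2-1}{\sqrt\pi},\qquad\kappa=\sqrt{2-\sqrt2}=e^{-1/c_*}.$$

**Proposition 4.2** *If $R\in\mathcal R_r$ has width $\alpha$, then $\mathcal E(R)\ge\alpha\,e_0\kappa^r$. Equality holds for $R=e^{-s^2/2}$ when $r=0$, and for $R=\big(1+2(\sqrt2-1)s^2\big)e^{-s^2/2}$ when $r=2$.*

For large $m$, the gain in $\Lambda$ per additional knot is thus at most about $m/c_*$, and a pair of knots attains it. Balancing cost and gain leads to the main result.

**Proposition 4.3**

1. *There is an absolute constant $c_0>0$ such that, for all $m\ge2$ and $\rho\le c_0/m^2$, every profile has exactly $m$ knots and is monotone.*
2. *For each $\varepsilon>0$ and all $m\ge m_0(\varepsilon)$, the same holds whenever $\rho\le(c_*-\varepsilon)/m^2$.*
3. *For each $\varepsilon>0$ and all $m\ge m_0(\varepsilon)$, every profile overshoots whenever $(c_*+\varepsilon)/m^2\le\rho\le1$.*

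**Corollary 4.1** *Fix $m$ and $\rho$, assume* **M1**–**M3** *and let $n\to\infty$. In cases 1 and 2 of Proposition 4.3, the graph of $\hat f$ converges in probability to the completed graph of $f$. In case 3, with probability tending to one, $\hat f$ overshoots every jump by a fixed fraction of its size.*

## 5 Concluding remarks

A sufficiently concave penalty lets a smooth spline of any order cross a jump without asymptotic overshoot. No preliminary segmentation is needed for this purpose.

We have not computed $c_0$ or the threshold for a given $m\ge3$. Nor have we shown that, for fixed $m$, the exponents free of overshoot form an interval. The results concern global minimizers of (1). They do not cover the local minimizers at which backfitting may stop, or knot grids too coarse for **M3**.

## 6 Appendix

The constants $C$ and $c$ may change from line to line. In Sections 6.1 and 6.2 they may depend on $m,\rho,\sigma$ and $f$. From Section 6.3 on they are absolute.

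### 6.1 Proof of Proposition 3.1

Rescale the axis by $1/h_n$ and divide (1) by $h_n$. The criterion becomes $\|y_n+\sigma Z-s\|^2+P(s)$, where $y_n$ is the rescaled $f$ and the norm gives each design point weight $1/(nh_n)$. Denote the minimizer by $\hat s$. The knot mesh is $\Delta=1/(q_nh_n)\to0$. Each cell contains at least $m$ equally spaced design points, so for grid splines the empirical and $L_2$ norms are uniformly equivalent on unions of cells.

*The noise.* By a union bound over at most $n^2$ chi-squared variables, with probability tending to one,
$$|\langle\sigma Z,p\rangle_I|\le\eta_n\|p\|_I,\qquad\eta_n=C\sqrt{\log n/(nh_n)}\to0,$$
for all intervals $I$ and polynomials $p$ of degree less than $m$. We argue deterministically on these events.

Let $I$ have length at most 6. Cut it at knots into at most $P_I(s)+1$ pieces, each with interior penalty at most one. On each piece, $s$ is a polynomial plus truncated powers with $\sum|\beta_k|\le1$, so the piece contributes at most $C\eta_n(1+\|s\|_{\rm piece})$. Therefore
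$$|\langle\sigma Z,s\rangle_I|\le C\eta_n\big(1+\|s\|_I^2+P_I(s)\big).\tag{6}$$

*Cutting off a spline.* Let $p$ be the Taylor polynomial of $s$ of degree $m-1$ at $a-$. Then
$$M:=\sup_{[a-\ell,a]}|p|\le C\Big(\ell^{-1/2}\|s\|_{L_2(a-\ell,a)}+\ell^{m-1}P_{(a-\ell,a)}(s)^{1/\rho}\Big).\tag{7}$$
There is a unique continuation of $s$ beyond $a$ that has knots $a,a+\ell,\dots,a+(m-1)\ell$ and then vanishes. By scaling, its squared norm plus its penalty on $[a,\infty)$ is at most
$$C\ell M^2+C(M\ell^{1-m})^\rho.\tag{8}$$
The mirror image of this construction is also available. For grid splines we take $a$ on the grid and $\ell$ a multiple of $\Delta$.

*A uniform local bound.* Divide the domain into blocks of cells, of lengths between 1 and 2. Let $E$ be the largest value of $\|\hat s\|_I^2+P_I(\hat s)$ over the blocks, and suppose that $E$ is large. Put
$$\ell_0=E^{-(1-\rho/2)/(1+(m-1)\rho)},$$
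and let $\ell$ be the smallest multiple of $\Delta$ that is at least $\ell_0$.

Each neighbour of the worst block contains an interval of length $m\ell$ that contributes at most $C\ell E$. There (7) gives $M\le C\sqrt E$. Indeed, either $\ell\le2\ell_0$, or $\ell=\Delta$ and the last term in (7) vanishes. So (8) is at most $C\ell E$.

Cut $\hat s$ off in these intervals and set it to zero between them. At an end of the domain only one cut is needed. Minimality, boundedness of $f$ and (6) give $E\le C+C(\ell+\eta_n)E$. Hence $E\le C$ for large $n$.

*Identifying limits.* Centre the rescaled axis at any sequence of points. Along a subsequence, $y_n$ converges to a constant or a step function $y$, and $\hat s$ converges locally uniformly to some $g$. The limiting domain is the line, or a half-line on which $y$ is constant. Let $J^*$ be the minimum of $\|y-\cdot\|_2^2+P(\cdot)$, and fix $\varepsilon>0$.

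Take a minimizer of this functional. By (7) and (8), it can be made equal to $y$ outside a compact interval at a cost of at most $\varepsilon$. Move its measure to the nearest grid points, which does not raise $P$. Then restore the first $m$ moments with $m$ well-separated additional grid knots, whose coefficients tend to zero. This gives grid splines that equal $y$ outside a fixed interval and have criterion at most $J^*+\varepsilon+o(1)$.

Put $A_n(I)=\|y-\hat s\|_{L_2(I)}^2+P_I(\hat s)$. For large fixed $T$, substitute these splines for $\hat s$ on $[-T,T]$, cutting off $\hat s-y$ in the two adjacent unit intervals with $\ell$ of order one. By the uniform local bound, the noise and discretization errors are $o(1)$. Minimality, (7) and (8) give
$$A_n([-T,T])\le J^*+\varepsilon+C\,A_n(\{T<|t|\le T+1\})^{\rho/2}+o(1).$$
The right side is bounded independently of $T$. So, for large $K$ and then large $n$, some integer $T\in[K,2K]$ has $A_n(\{T<|t|\le T+1\})\le C/K$. Thus
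$$\limsup_nA_n([-K,K])\le J^*+\varepsilon+CK^{-\rho/2}.$$
By lower semicontinuity, $g$ attains $J^*$. In particular, $g=y$ if $y$ is constant.

Centring at a jump and scaling out $S$ proves statement 1. For statement 2, take any points $x_n$. Along a subsequence, either they stay within $O(h_n)$ of a jump and statement 1 applies, or $y$ is constant and $\hat f(x_n)-f(x_n)\to0$. So the graph of $\hat f$ approaches the completed graph. The converse inclusion follows from convergence at continuity points and the intermediate value theorem. Statement 3 follows from statement 1 and the compactness of the set of profiles. □

### 6.2 Proof of Proposition 3.2

**Lemma 6.1** *Let $\rho<1$, and let $g$ minimize $e+\lambda P$ and have more than $m$ knots. Put $u=H-g$. There is a function $U$ with $U^{(m)}=(-1)^m(m-1)!\,u$ such that, at every knot,*
$$U(\xi_k)=\tfrac12\lambda\rho|\beta_k|^{\rho-1}\operatorname{sgn}\beta_k,\qquad U'(\xi_k)=0.$$
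*If $\xi_k$ is one of $m+1$ knots that span a length $d$, then*
$$|\beta_k|^{2-\rho}\ge\tfrac12\lambda\rho(1-\rho)\,m\,d^{1-2m}.\tag{9}$$

**Proof of Lemma 6.1:** Let $v$ be a compactly supported spline with coefficient measure $\nu$. For any choice of the primitive $U$, we have $\langle u,v\rangle=\int U\,d\nu$. Choose $U$ to take the stated values at $m$ knots. Differentiating the criterion along the spline of **F1** on these knots and one more gives the stated value at that knot as well.

The second derivative along the spline of **F1** on any $m+1$ knots is nonnegative, so
$$2\|v\|_2^2\ge\lambda\rho(1-\rho)|\beta_k|^{\rho-2}\nu_k^2.$$
Since $\|v\|_2^2\le1/(md)$ and $|\nu_k|\ge d^{-m}$, this gives (9).

Finally, move $\xi_k$ by a small $t$ and restore the moments by changing $m$ other coefficients by $O(t)$. The first-order effects of these coefficient changes cancel. The criterion therefore changes by at most $-2\beta_k\{U(\xi_k+t)-U(\xi_k)\}+O(t^2)$, and so $U'(\xi_k)=0$. □

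*Statement 1.* A profile with $m$ knots is monotone by **F1**. Suppose that $0\le g\le1$ and that $g$ has knots $\xi_0<\dots<\xi_m$. By Rolle's theorem, $U^{(m-1)}$ has zeros $z_1<z_2<z_3$ in $[\xi_0,\xi_m]$. Using the symmetry $g\mapsto1-g(-\cdot)$, assume that $z_2\ge0$. On $(z_2,z_3)$ the function $u$ is nonnegative and has integral zero, so $g=1$ there. Setting $g=1$ on $(z_2,\infty)$ removes the knot $\xi_m$, adds none and does not raise $e$. This contradicts minimality.

*Statement 2.* Here $g(-\infty)=0$ and $g'(\infty)=0$. Suppose that $g$ first reaches 1 at $b$, and replace it by 1 beyond $b$. The new coefficient at $b$ is $\mu([b,\infty))$, so $P$ does not rise. If $b<0$, translating the result to the right by $|b|$ gives a strictly smaller $e$. If $b\ge0$, the replacement lowers $e$ unless it changes nothing. Hence $g\le1$, and by symmetry $g\ge0$.

*Statement 3.* Suppose that $0\le g\le1$, so that $tu(t)\ge0$. Let $B$ be the centred cardinal B-spline of order $m$, and put $\phi(t)=B(t-1)-B(t+1)$. Then $t\phi(t)\ge0$ and $\phi'(0)>0$. Minimality and subadditivity give $2\langle u,v\rangle\le\|v\|_2^2+P(v)$. Taking $v=aT\phi(\cdot/T)$ with $a>0$, we get
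$$2\langle u,T\phi(\cdot/T)\rangle\le C\big(aT^3+a^{\rho-1}T^{(2-m)\rho}\big).$$
Let $a=T^{-3-\varepsilon}$ with $\varepsilon$ small. Since $\rho>3/(m+1)$, the right side tends to zero as $T\to\infty$. By Fatou's lemma, the lower limit of the left side is at least $2\phi'(0)\int tu(t)\,dt>0$, a contradiction. □

### 6.3 Proof of Proposition 4.1

Put $\chi=\rho m\log m$. Since $m\le2\rho^{-1/2}$, both $\chi$ and $m\chi^2$ are as small as we wish when $\rho_0$ is small. The spline with $m$ equally spaced knots spanning $[-1/2,1/2]$ has $e\le1$ and $|\beta_k|\le m^m$. So a normalized profile satisfies $P\le me^\chi$.

*There are $m$ large coefficients near the origin.* Set
$$\tau=m^{-17m},\qquad y_0=32m^2,\qquad Y=192m^2y_0\le m^{17},\qquad L=m^{34}.$$
Call a knot *large* if $|\beta_k|\ge\tau$. There are at most $P\tau^{-\rho}\le2m$ large knots, and the other coefficients have total mass at most $2m\tau$. Let $F_1=p/w$ be the contribution of the large knots to $F$. Here $w(z)=\prod_{\rm large}(\xi_k-z)$ and $\deg p<2m$.

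By (4) and the Cauchy–Schwarz inequality,
$$|1-(-iy)^mF(iy)|\le m\sqrt{\pi/(2|y|)}\le1/4\qquad(|y|\ge y_0).$$
Also $|y|^m|F(iy)-F_1(iy)|\le2m\tau Y^{m-1}\le1/4$ for $0<|y|\le Y$. Hence
$$1/2\le|y|^m|F_1(iy)|\le3/2\qquad(y_0\le|y|\le Y).$$

By Markov's inequality, $|p(iy)|$ is at least half its maximum over $[-Y,Y]$ on an interval of length $Y/(8m^2)$. So there is $y_1$ with $12y_0\le|y_1|\le Y$ and $|p(iy_1)|\ge|p(iy_0)|/2$. Consequently
$$|w(iy_1)/w(iy_0)|\ge\tfrac16(|y_1|/y_0)^m.$$
Each knot contributes a factor of at most $|y_1|/y_0$ to the left side. The knots outside $[-L,L]$ together contribute at most $(1+Y^2/L^2)^m<2$. Therefore at least $m$ large knots lie in $[-L,L]$.

Fix $m$ of them as the *core*, and call all other knots *extra*. We may assume that extra knots exist. Their total penalty satisfies
$$\sum_{\rm extra}|\beta_k|^\rho\le m(e^\chi-e^{-17\chi})\le Cm\chi.\tag{10}$$
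By (2), $1/(2m^2)\le\lambda\rho\le1$. Applying (9) to the core and one extra knot gives
$$|\beta_k|\ge T^{-Cm}\qquad\text{if }|\xi_k|\le T,\quad T\ge L.\tag{11}$$
In particular, the knots have no finite accumulation point.

*There are no long gaps.* Suppose that $a\ge L$, that $b\ge16m^2a$ is a knot, and that $(a,b)$ contains no knots. On $(a,b)$ the residual $u$ equals a polynomial $Q$. Let $v=u$ on $(a,\infty)$. On $(-\infty,a]$, let $v$ be the spline on the core that starts from zero and ends as $Q$.

In $g+tv$, the coefficients beyond $a$ are multiplied by $1-t$. Differentiate the criterion at $t=0$, insert the values of $U$ on the core, and integrate by parts on $(-\infty,a]$. With $E=\int_a^\infty u^2$, this gives
$$E+\frac{\lambda\rho}2P_{(a,\infty)}(g)=\frac1{(m-1)!}\sum_{j=0}^{m-1}(-1)^{m-1-j}\,U^{(m-1-j)}(a)\,Q^{(j)}(a).\tag{12}$$

Since $U'$ vanishes on the core, each of $U',\dots,U^{(m-1)}$ has a zero in $[-a,a]$. On the core we also have $|U|\le\tau^{-1}\le(2a)^{m-1/2}$. Successive integration, starting from $\|u\|_2=1$, yields
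$$|U^{(m-1-j)}(a)|\le2(m-1)!\,(2a)^{j+1/2}.$$
With $\ell=b-a\ge b/2$, fact **F4** gives $|Q^{(j)}(a)|\le(2m^2/\ell)^jm\sqrt{E/\ell}$. So the right side of (12) is at most
$$8m\sqrt{aE/b}\le E+16m^2a/b.$$
It follows that $P_{(a,\infty)}(g)\le64m^4a/b$. By (11),
$$b^{1-Cm\rho}\le64m^4a.$$
This inequality holds trivially when $b<16m^2a$ as well.

*Counting.* Let $b_1<b_2<\cdots$ be the knots beyond $L$. Iterating the last inequality gives $\log b_j\le Cj\log m$ for $j\le1/\chi$. By (11), each $b_j$ with $j\le c/\chi$ contributes at least $1/2$ to (10). As $m\chi^2$ is small, there cannot be $\lfloor c/\chi\rfloor$ such knots. The same holds to the left of $-L$, and each extra knot in $[-L,L]$ also contributes at least $1/2$. Thus (10) gives $r\le Cm\chi\le C\log m$. The bounds on $|\xi_k|$ and $|\beta_k|$ follow from the bound on $\log b_j$ and from (11). □

### 6.4 Proof of Proposition 4.2

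**Lemma 6.2** *If $R\in\mathcal R_r$ and $\mathcal E(R)\le1$, then*
$$\alpha^2+\sum_k\min(1,\delta_k^2)\le C(r+1).\tag{13}$$
*For fixed $r$, any sequence of such functions has a subsequence that converges on $\mathbb R\setminus\{0\}$ to a member of $\mathcal R_r$ whose width is given by*
$$\alpha^2=\lim_{\eta\to0}\limsup_n\Big(\alpha_n^2+\sum_{|\delta_{nk}|\le\eta}\delta_{nk}^2\Big).$$

**Proof of Lemma 6.2:** Let $s_0=1/60$. The subset of $[0,s_0]$ on which $|1-R|>1/2$ has measure at most $4\pi s_0^2<s_0/4$. Since $|\Omega|$ is nondecreasing on $[0,\infty)$, we have $|p|\le\frac32|\Omega(s_0/2)|$ on a set of measure $s_0/4$. At some point of $[3s_0/4,s_0]$ we also have $|p|\ge\frac12|\Omega(3s_0/4)|$. The Remez inequality gives $|\Omega(3s_0/4)/\Omega(s_0/2)|\le3\cdot16^r$. Taking logarithms proves (13).

For a sequence, order the $\delta_{nk}$ by decreasing modulus and pass to a subsequence along which each has a limit. By (13), only finitely many limits, say $j$, are infinite. Write
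$$R_n(s)=\frac{e^{ib_n's}\,\tilde p_n(s)}{\tilde\Omega_n(s)\prod_{k\le j}(\delta_{nk}^{-1}-is)},\qquad\tilde\Omega_n(s)=e^{\alpha_n^2s^2/2}\prod_{k>j}(1-i\delta_{nk}s)e^{i\delta_{nk}s}.$$
We have $\log\{(1-i\delta s)e^{i\delta s}\}=\delta^2s^2/2+O(|\delta s|^3)$. So, along a further subsequence, $\tilde\Omega_n$ converges locally uniformly to a function $\tilde\Omega$ of the same form with the stated width.

The polynomials $\tilde p_n$ are bounded because $R_n$ is bounded in $L_2[1,2]$. If $|b_n'|\to\infty$, then $R_n\to0$ weakly on compact sets away from zero, which forces $\mathcal E(R_n)\to\infty$. Hence a subsequence converges to $R=e^{ibs}\tilde p(s)/\{(-is)^j\tilde\Omega(s)\}$. Fatou's lemma gives $\mathcal E(R)\le1$. Therefore $s^j$ divides $\tilde p$ and $R(0)=1$. □

We now prove the proposition by induction on $r$. Dilation multiplies $\mathcal E$ and $\alpha$ by the same factor. By Lemma 6.2, the infimum $\mathcal E_r$ of $\mathcal E$ over members of $\mathcal R_r$ with $\alpha\ge1$ is attained, necessarily with $\alpha=1$. If the minimizer lies in $\mathcal R_{r-1}$, we are done. So assume that $\deg p=r$ and that no factor $1-i\delta_ks$ with $\delta_k\neq0$ divides $p$.

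Define $G$ by $\widehat{G'}=R$ and $G(-\infty)=0$, and put $u=H-G$. Then $\|u\|_2^2=\mathcal E_r$. Varying $p$ and $b$ shows that $\hat u$ is orthogonal to $w/\Omega$ for all polynomials $w$ of degree at most $r$.

*The minimizer has no poles.* Suppose that $\delta_1\ne0$. Varying $\delta_1$ as well shows that $\hat u$ is orthogonal to $w/\{(1-i\delta_1s)\Omega\}$ whenever $\deg w\le r+1$. Thus a convolution of $u$ with a distribution of the type in **F3** is orthogonal, with Gaussian weight, to all polynomials of degree at most $r+1$. This convolution is nonzero, so it has at least $r+2$ sign changes. By **F3**, so does $u$.

On the other hand, $G'$ is such a convolution of a Gaussian density times a polynomial of degree $r$. It therefore has at most $r$ sign changes. Since $u$ vanishes at $\pm\infty$, on each half-line it changes sign no more often than $G'$ does. So $u$ has at most $r+1$ sign changes, a contradiction.

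*Reduction to Hermite functions.* Let $\Phi$ be the standard normal distribution function. Let $\psi_j$ be the orthonormal Hermite functions, with $\psi_0(x)=\pi^{-1/4}e^{-x^2/2}$. They satisfy
$$\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1},\qquad x\psi_j=\sqrt{j/2}\,\psi_{j-1}+\sqrt{(j+1)/2}\,\psi_{j+1}.$$
After a translation, the jump is at some point $b$, the function $G-\Phi$ lies in the span of $\psi_0,\dots,\psi_{r-1}$, and $u=H(\cdot-b)-G$ is orthogonal to $\psi_0,\dots,\psi_r$. With $a_j(b)=\langle H(\cdot-b)-\Phi,\psi_j\rangle$, this means
$$a_r(b)=0,\qquad\mathcal E_r=\|H(\cdot-b)-\Phi\|_2^2-\sum_{j<r}a_j(b)^2.\tag{14}$$

*The cases $r\le3$.* Put $z=e^{-b^2/2}$ and $I=\int_0^be^{-x^2/2}dx$. Direct integration gives
$$\sqrt\pi\,\|H(\cdot-b)-\Phi\|_2^2=\sqrt2(bI+z)-1,$$
$$\pi^{1/4}(a_0,a_1,a_2,a_3)=\Big(-I,\ \ \sqrt2z-1,\ \ \frac{2bz-I}{\sqrt2},\ \ \frac{(2b^2+1)z-\sqrt2}{\sqrt3}\Big).$$
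Since $a_r'=-\psi_r$, the function $a_r$ has at most $r+1$ zeros. The table lists all of them. The two values at $b=0$ are exact and give the equality cases of the proposition.

| $r$ | zeros $b$ of $a_r$ | values of (14) | $e_0\kappa^r$ |
|---|---|---|---|
| 0 | $0$ | $e_0$ | $0.2337$ |
| 1 | $\pm\sqrt{\log2}$ | $0.1816$ | $0.1789$ |
| 2 | $0$; $\ \pm1.400$ | $e_0(2-\sqrt2)$; $\ 0.162$ | $0.1369$ |
| 3 | $\pm0.580$; $\ \pm1.852$ | $0.120$; $\ 0.151$ | $0.1048$ |

*The cases $r\ge4$.* Write $G'=\sum_{j\le r}\gamma_j\psi_j$. Integration by parts gives $\langle u,\psi_j'\rangle=\gamma_j-\psi_j(b)$. Hence $\gamma_j=\psi_j(b)$ for $j<r$, and
$$\sqrt{(r+1)/2}\,\langle u,\psi_{r+1}\rangle=\psi_r(b)-\gamma_r.$$
Integrating by parts on each side of $b$, we obtain
$$\mathcal E_r=2\langle u,(x-b)G'\rangle=2\gamma_r(\psi_r(b)-\gamma_r)\le\psi_r(b)^2-\gamma_r^2.$$
Let $k_r=\sup_x\sum_{j\le r}\psi_j(x)^2$. It follows that $\|G'\|_2^2\le k_r-\mathcal E_r$, and so $\|G'\|_\infty^2\le k_r(k_r-\mathcal E_r)$. Therefore
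$$\mathcal E_r\ge\frac{|G(b)|^3+|1-G(b)|^3}{3\|G'\|_\infty}\ge\frac1{12\sqrt{k_r(k_r-\mathcal E_r)}}\ge\frac1{12k_r}.\tag{15}$$

The function $\sum_{j\le r}\psi_j^2+\frac12\psi_{r+1}^2$ has derivative $-x\psi_{r+1}^2$, so its value at zero bounds $k_r$. For $r=4$ this value is $15/(8\sqrt\pi)<1.058$. Each subsequent increment is at most $5/(32\sqrt\pi)$, so $k_r\le1.058\,(13/12)^{r-4}$.

Thus $\mathcal E_r\ge0.0787\,(12/13)^{r-4}$. This exceeds $e_0\kappa^r$ for $r\ge5$, because $e_0\kappa^5<0.062$ and $\kappa<12/13$. For $r=4$, inserting $\mathcal E_4\ge0.0787$ into the middle bound in (15) gives $\mathcal E_4>0.0818$, while $e_0\kappa^4<0.0802$. □

### 6.5 Proof of Proposition 4.3

For a set $I$ of $m$ knots, define $\alpha_I$ by $V(I)^2=\alpha_I^{m(m-1)}D_m$.

**Lemma 6.3** *Let $m\to\infty$. Suppose that $g_m$ has $e(g_m)=1$ and $m+r_m$ knots, with $r_m=O(\log m)$ and $|\xi_k|\le e^{C\log^2m}$. For any choice of the sets $I$, we have $\alpha_I^2\le C(r_m+1)$ for large $m$. If $r_m=r$ is constant, then*
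$$\limsup\alpha_I\le1/(e_0\kappa^r).$$
*For $r=0$ the condition on $|\xi_k|$ holds automatically.*

**Proof of Lemma 6.3:** Fix $0<\eta\le1$. By (5) and (13), only $O(\log m)$ knots have $|\delta_k|=|\xi_k|/m>\eta$. The factors of $V(I)^2$ that involve them have product at most $e^{o(m^2)}$. Applying **F2** to the remaining points of $I$ gives
$$\alpha_I^2\le(1+o(1))\sum_{|\delta_k|\le\eta}\delta_k^2+o(1).$$
Taking $\eta=1$ proves the first claim.

For constant $r$, take a subsequence along which $\alpha_I$ tends to its upper limit, and apply Lemma 6.2. The limiting $R$ has $\mathcal E(R)\le1$ and width at least $\limsup\alpha_I$. Proposition 4.2 gives the second claim.

If $r=0$, then $|R_{g_m}(s)|\le1/|\delta_ks|$. Hence $1\ge\mathcal E(R_{g_m})\ge|\delta_k|/(8\pi)$, which proves the last claim. □

Put $d_m=D_m^{-1/m}$ and $\Lambda_0=\rho^{-1}\log m+\log d_m+m\log e_0$. All remainders below are uniform in $\rho$ over the ranges considered.

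*Splines with $m$ knots.* For these, $\prod|\beta_k|=V^{-2}$. The inequality of arithmetic and geometric means, together with Lemma 6.3, gives
$$\Lambda(g)\ge\Lambda_0-o(m),\tag{16}$$
uniformly over such splines.

Let $g_1$ be the spline whose knots are the zeros of $He_m$. By **F1**, **F2** and Lindeberg's theorem, $g_1\to\Phi$ pointwise. The distributions $g_1$ have bounded second moments, so dominated convergence gives $e(g_1)\to e_0$.

The absolute coefficients of $g_1$ have geometric mean $d_m$. Let $M_\rho$ be their power mean of order $\rho$. They lie between $(4\sqrt m)^{1-m}$ and $(m!)^{-1/2}$, so their logarithms range over an interval of length $O(m)$. Hoeffding's lemma gives $\log(M_\rho/d_m)\le C\rho m^2$. Moreover, $M_\rho\le(m!)^{-1/2}=d_me^{m/4+o(m)}$. Hence
$$\Lambda(g_1)\le\Lambda_0+\min(C\rho m^2,\,m/4)+o(m).\tag{17}$$

*Statement 2.* Suppose that, along a sequence $m\to\infty$ with $m^2\rho\le c_*-\varepsilon$, there are normalized profiles with $r\ge1$ additional knots. Proposition 4.1 applies to them.

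By (3), the matrix $\big(\sum_k\beta_k\xi_k^{i+j}\big)_{0\le i,j<m}$ vanishes above its antidiagonal and has entries $\pm1$ on it. The Cauchy–Binet formula gives
$$\Big|\sum_{|I|=m}V(I)^2\prod_{k\in I}\beta_k\Big|=1.$$
So some $I$ satisfies $\prod_I|\beta_k|\ge(m+r)^{-r}V(I)^{-2}$. Each knot outside $I$ has $|\beta_k|^\rho\ge1-o(1)$, by Proposition 4.1.

Put $B=(d_me_0^{m-1})^\rho$, which tends to one. Apply the inequality of means on $I$ and compare with (17):
$$mB\exp\{-\rho(m-1)\log(e_0\alpha_I)-o(m\rho)\}+r(1-o(1))\le P\le mBe^{o(m\rho)}.$$
Using $e^x\ge1+x$ and $r\ge1$, we obtain
$$\log(e_0\alpha_I)\ge(1-o(1))\,\frac r{c_*-\varepsilon}.\tag{18}$$
Since $\alpha_I^2\le C(r+1)$, the numbers $r$ are bounded. Along a subsequence with constant $r$, Lemma 6.3 gives $\limsup\log(e_0\alpha_I)\le r/c_*$. This contradicts (18).

*Statement 1.* Statement 2 covers all large $m$. For each of the finitely many remaining orders, Proposition 4.1 gives $r<1$ when $\rho$ is small enough.

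*Statement 3.* The case $\rho=1$ is in Proposition 3.2. For $\rho<1$, by the same proposition, it suffices to find a spline whose $\Lambda$ is below the bound (16).

Fix a small $\eta>0$. Let $g_2$ be the $m$-knot spline obtained by moving the two extreme knots of $g_1$ to $\pm\eta m$. Put
$$g=(1+A)g_1-Ag_2,\qquad A=2(\sqrt2-1)/\eta^2.$$
For large $m$, at each common knot the coefficient of $g_2$ is at most that of $g_1$ in modulus. At the two new knots it is smaller in modulus than every coefficient of $g_1$. Therefore
$$P(g)\le(1+2A)^\rho(1+2/m)P(g_1).$$

By **F1**, $g_2$ converges to the distribution with characteristic function $e^{-s^2/2}/(1+\eta^2s^2)$, again with bounded second moments. So $e(g)\to\mathcal E(R_\eta)$, where
$$R_\eta(s)=\Big(1+\frac{2(\sqrt2-1)s^2}{1+\eta^2s^2}\Big)e^{-s^2/2}.$$
By the equality case of Proposition 4.2, $\mathcal E(R_\eta)=e_0\kappa^2e^{\zeta}$, where $\zeta\to0$ as $\eta\to0$. Combining these facts with (17) gives
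$$\frac{\Lambda(g)-\Lambda_0}m\le\frac2{m^2\rho}+\min\Big(C\rho m,\frac14\Big)-\frac2{c_*}+\zeta+o(1).$$

If $c_*+\varepsilon\le m^2\rho\le8$, the first term is at most $2/(c_*+\varepsilon)$ and the second tends to zero. If $m^2\rho\ge8$, the first two terms total at most $1/2$, while $2/c_*=0.5348\ldots$. For small enough $\eta$, the right side is therefore below a negative constant for all large $m$, uniformly in $\rho$. By (16), no profile has exactly $m$ knots, so every profile overshoots. □
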